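# Sticking and Indeterminacy in Energy-Based Safety-Critical Control of Fully Actuated Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based control barrier functions (CBFs) protect a robot by bounding its kinetic energy by a multiple of its clearance. This paper determines what the resulting safety filter does at the obstacle itself, for fully actuated robots without torque limits. The filter acts as a wall with infinite friction, and it has a Painlevé paradox: several safe motions can start from one state. We prove that solutions are unique for every smooth constraint and every locally Lipschitz, time-invariant desired controller if and only if the filter's quadratic cost is that of Gauss's principle of least constraint. No positive definite cost removes the friction. A compact obstacle containing no equilibrium of such a controller captures an open set of initial states, provided that it is convex or the desired force at rest is a gradient. Finally, consider a time-invariant velocity command and a velocity loop with equal joint gains. As the gain grows, the robot follows the unfiltered path and halts where that path first meets the obstacle, if it does so transversally.

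## I. Introduction

Safety filters let a robot run an existing controller while a quadratic program (QP) corrects the inputs that would violate a CBF condition [2]. Singletary, Kolathaya and Ames [1] turned any kinematic constraint into a CBF for the full dynamics by subtracting the kinetic energy. Their filter needs no Coriolis matrix and can act on velocity commands. It also allows the robot to touch the obstacle only at rest, where the input drops out of the constraint. The filter thus creates a virtual wall, and we ask which contact law this wall obeys. Does the robot slide along it, and is its next motion determined?

Several parts of the picture are known. The filter injects damping [3], and it is not well defined everywhere outside its safe set [4]. Alyaseen, Atanasov and Cortés [5] located the points at which minimum-norm filters can be discontinuous and studied boundedness there. Sampled implementations can chatter near such points [6]. These works do not determine the motions that issue from a discontinuity. Undesired equilibria have been analyzed for CBF controllers with Lipschitz closed loops [7], [8], where a round obstacle may produce only a saddle. In contact mechanics, friction can make the motion indeterminate, which is one form of Painlevé's paradox [9]. Even frictionless contact can have several solutions under smooth time-dependent forces, although not under analytic ones [10].

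We give three results for fully actuated robots with one smooth constraint, unbounded inputs and locally Lipschitz, time-invariant desired controllers.

1. Up to a scalar factor, exactly one quadratic cost makes the closed loop well posed for all constraints and controllers (Theorem 1). It is the cost of Gauss's principle, which Moreau used for one-sided constraints [11]. The Euclidean cost of [1] already fails for a Cartesian robot with a constant input.
2. For every positive definite cost, a wall point at which the desired force points straight into the obstacle is a trap, whatever the curvature of the wall (Theorem 2).
3. With a stiff velocity loop of equal gains, the velocity-level filter of [1] only changes the speed along the unfiltered path. If that path enters the obstacle transversally, the robot stops there (Theorem 3).

Section II recalls the filter. Section III derives the contact law and the paradox, and Section IV proves the uniqueness theorem. Section V treats deadlock, and Section VI treats velocity-controlled robots.

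## II. Background

**Robotic Systems.** Consider a robot with configuration $q\in\mathbb R^k$, velocity $v=\dot q$, input $u\in\mathbb R^k$ and dynamics
$$D(q)\dot v+C(q,v)v+G(q)=Bu. \tag{1}$$
Here $B$ is invertible, $D\succ0$ is $C^2$, and $C$ is the Coriolis matrix of $D$. The kinetic energy $K=\frac12v^TDv$ satisfies $\dot K=v^TP$, where $P=Bu-G$ is the net force.

A *kinematic constraint* is a $C^2$ function $h(q)$ whose gradient does not vanish on the *wall* $\{h=0\}$.

**Definition 1** ([1]). For $\alpha_e>0$, the *energy-based constraint* and its *safe set* are
$$h_D=\alpha_eh-K,\qquad \mathcal S_D=\{(q,v):h_D\ge0\}.$$

**Controller Synthesis.** Put $n=\alpha_e\nabla h$, so that $\dot h_D=v^T(n-P)$. Given an extended class $\mathcal K$ function $\alpha$, a weight $W(q)\succ0$ and a desired controller $u_{\rm des}(q,v,t)$, the filter is
$$u^*=\operatorname*{argmin}_u\ (u-u_{\rm des})^TW(u-u_{\rm des})\quad\text{s.t.}\quad \dot h_D\ge-\alpha(h_D). \tag{2}$$
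Throughout, $G$, $\alpha$, $W$ and $u_{\rm des}$ are locally Lipschitz in all their arguments. The case $W=I$ is [1, Thm. 2].

Write
$$F=Bu_{\rm des}-G,\qquad M=BW^{-1}B^T.$$
Then (2) projects the desired force $F$ onto a half-space in the metric $M^{-1}$. On $\mathcal S_D$, the closed loop is
$$D\dot v+Cv=P=F-\mu Mv,\qquad \mu=\frac{[\,v^T(F-n)-\alpha(h_D)\,]_+}{v^TMv}, \tag{3}$$
with $\mu=0$ at $v=0$. Multiplying $M$ by a positive function does not change $P$. Along (3),
$$\dot h_D=\max\{v^T(n-F),\,-\alpha(h_D)\}. \tag{4}$$

The right-hand side of (3) is locally Lipschitz at every point of $\mathcal S_D$ outside the *contact set*
$$\mathcal Z=\{(q,v):h(q)=0,\ v=0\}.$$
This is clear when $v\ne0$, and $\mu$ vanishes near any state with $v=0$ and $h>0$.

Below, $c$ and $L$ denote small and large positive constants that may change from line to line. Differential inequalities hold almost everywhere.

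## III. Safety-Critical Control at the Wall

The proof of [1, Thm. 2] appeals to Lipschitz continuity of the controller. The next lemma shows that the controller is discontinuous on $\mathcal Z$ unless $F=n$, so solutions have to be defined there.

**Lemma 1.** *On $\mathcal S_D$, the force $P$ lies in the ellipsoid*
$$\mathcal E=\{P:(P-F)^TM^{-1}(P-n)\le0\}. \tag{5}$$
*At a point of $\mathcal Z$, the limits of $P$ from within $\mathcal S_D$ have convex hull $\mathcal E$.*

*Proof.* The left side of the inequality in (5) equals $-\mu v^T(P-n)=-\mu\alpha(h_D)\le0$.

The value $F$ is attained at $v=0$. Let $P_0\ne F$ be any other point of $\partial\mathcal E$, and put $z=M^{-1}(F-P_0)$. Then $z^T(F-n)=z^TMz$. Approach the given point along $h_D=0$, with $v$ a positive multiple of $z$. By (3), $P\to F-Mz=P_0$. ∎

Following Krasovskii's convexification, we allow any force in $\mathcal E$ while the state is in $\mathcal Z$. At almost all such times $\dot v=0$, so we need $0\in\mathcal E$. This is the condition
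$$\sigma:=n^TM^{-1}F\le0. \tag{6}$$

**Definition 2.** A *solution* is a locally Lipschitz curve $(q,\dot q)$ in $\mathcal S_D$ that satisfies (3) outside $\mathcal Z$ and satisfies (6) at almost every time spent in $\mathcal Z$. It is *classical* if it avoids $\mathcal Z$ after its initial time.

Condition (6) is the contact law. A frictionless wall balances only the forces on the ray through $-n$, and a Coulomb wall balances a cone around that ray. The filter balances a whole half-space, as if its friction coefficient were infinite.

**Lemma 2.** *A solution exists, for a positive time, from every state in $\mathcal S_D$. If $h_D>0$ initially, it is classical and unique. If initial states converge, their solutions have a subsequence that converges uniformly to a solution on some time interval.*

*Proof.* If $h_D>0$ initially, (4) keeps it positive, so the state stays where (3) is locally Lipschitz.

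By Lemma 1, $P$ is locally bounded. Solutions with convergent initial states are therefore uniformly Lipschitz on a common interval, and the Arzelà–Ascoli theorem gives a convergent subsequence. The limit satisfies (3) outside $\mathcal Z$ by continuity. The forces converge weakly and (5) is convex in $P$, so the limit has $P\in\mathcal E$ almost everywhere. It is thus a solution.

States with $h_D>0$ are dense in $\mathcal S_D$, which gives existence. ∎

**Leaving the Wall.** Fix $(q_0,0)\in\mathcal Z$ at time $0$, and suppose that $F\ne0$ there. With all coefficients evaluated at this point, define for $\lambda\ge0$
$$a(\lambda)=(D+\lambda M)^{-1}F,\qquad \phi(\lambda)=n^Ta(\lambda)-a(\lambda)^TDa(\lambda).$$

**Proposition 1.** *The following solutions from $(q_0,0)$ exist for a positive time.*

1. *If $\sigma<0$, the robot can remain at rest.*
2. *If $\phi(0)>0$, there is a classical solution with $v=ta(0)+o(t)$ on which the filter is inactive.*
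3. *If $\lambda>0$ and $\phi(\lambda)=0$, there is a classical solution with $v=ta(\lambda)+o(t)$ on which $h_D=0$.*

*Proof.* The first claim follows from Definition 2. For the second, the unfiltered motion has $\dot h_D=t\phi(0)+O(t^2)>0$. Hence $h_D>0$ and $\mu=0$ for small $t>0$.

For the third, replace $\mu$ in (3) by $\mu_0=v^T(F-n)/v^TMv$. The modified system conserves $h_D$. Substituting $q=q_0+t^2y$, $v=tz$ and $s=\log t$ gives
$$\frac{dy}{ds}=z-2y,\qquad \frac{dz}{ds}=D^{-1}\Big(F-\frac{z^T(F-n)}{z^TMz}Mz\Big)-z+O(e^s),$$
with coefficients frozen at the initial point. For $a=a(\lambda)$, the equation $\phi(\lambda)=0$ reads $a^T(F-n)=\lambda a^TMa$. Thus $(a/2,a)$ is an equilibrium of the frozen system.

The deviation $\zeta$ from this equilibrium satisfies $d\zeta/ds=\Gamma\zeta+R(s,\zeta)$ for a constant matrix $\Gamma$. Here $|R|\le L(|\zeta|^2+e^s)$, and the local Lipschitz constant of $R$ in $\zeta$ is at most $L(|\zeta|+e^s)$.

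We apply the Lyapunov–Perron method. Choose $\beta\in(0,1)$ that is not the real part of an eigenvalue of $\Gamma$. On continuous functions on $(-\infty,s_0]$, use the norm $\sup e^{-\beta s}|\zeta(s)|$. The operator $d/ds-\Gamma$ has a right inverse that is bounded uniformly in $s_0$: integrate from $-\infty$ on the spectral subspace with real parts below $\beta$, and from $s_0$ on the complementary one. For $s_0$ sufficiently negative, this inverse composed with $R$ is a contraction of the unit ball.

The fixed point gives a motion with $v=ta+o(t)$. Along it, $h_D$ is constant and tends to zero as $t\downarrow0$, so $h_D=0$. Also $\mu_0=(\lambda+o(1))/t>0$. Hence $\mu=\mu_0$ for small $t$, and the motion solves (3). ∎

All three cases can occur together.

**Corollary 1.** *Suppose that $D^{-1}n$ and $M^{-1}n$ are not parallel at a wall point $q_0$. For a nonempty open set of values of $F(q_0,0,0)$, at least two classical solutions with different initial accelerations start from $(q_0,0)$. The robot can also wait there for any sufficiently short time before leaving.*

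*Proof.* Choose $F_1$ with $n^TD^{-1}F_1>0>n^TM^{-1}F_1$. A small positive multiple of $F_1$ satisfies the open conditions $\phi(0)>0$ and $\sigma<0$. Since $\lambda\phi(\lambda)\to\sigma$ as $\lambda\to\infty$, there is a root $\lambda>0$ of $\phi$. Moreover $a(\lambda)\ne a(0)$, because $F\ne0$. Both open conditions persist for a short time, and Proposition 1 applies. ∎

**Example 1 (Cartesian Robot).** Take $D=\operatorname{diag}(1,4)$, $B=W=I$, $G=0$, $\alpha_e=1$, $h=11q_1-6q_2$ and $u_{\rm des}=(3,6)$. For every $\alpha$, both
$$q(t)=\tfrac{t^2}{2}\,(3,\tfrac32)\qquad\text{and}\qquad q(t)=\tfrac{t^2}{2}\,(1,1)$$
start from rest at the origin and obey the QP at every $t>0$. On the first, $h_D=3t^2$ and $u^*=u_{\rm des}$. On the second, $h_D=0$, $\mu=2/t$ and $u^*=(1,4)$. Since $\sigma=-3$, remaining at rest is also a solution.

## IV. From Least Constraint to Uniqueness

The paradox comes from a mismatch between $M$ and $D$. The two agree when $W=B^TD^{-1}B$. The cost in (2) is then the squared change of acceleration in the kinetic energy metric, as in Gauss's principle.

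**Main result.** This choice is both necessary and sufficient for well-posedness.

**Theorem 1.** *Fix the robot (1), the weight $W$, and $\alpha_e$ and $\alpha$. The following are equivalent.*

1. *For every kinematic constraint and every time-invariant $u_{\rm des}$, solutions are unique in forward time from every state in $\mathcal S_D$.*
2. *For every kinematic constraint and every time-invariant $u_{\rm des}$, whenever initial states with $h_D>0$ converge, their solutions converge uniformly on some time interval of positive length starting at $0$.*
3. *At every $q$, the weight $W(q)$ is a scalar multiple of $B^TD(q)^{-1}B$.*

The second statement involves only ordinary solutions in the interior of $\mathcal S_D$. The result therefore does not depend on our convention at the wall. For $B=W=I$, the third statement requires the inertia matrix to be scalar.

We will use the normalized velocity $w=D^{1/2}v$. Put $A=D^{-1/2}$, $\nu=An$ and $N=AMA$. Outside $\mathcal Z$, (3) becomes
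$$\dot q=Aw,\qquad \dot w=f(q,w,t)-\mu Nw. \tag{7}$$
The function $f$ is locally Lipschitz. It equals $AF$ plus terms quadratic in $w$, and those terms are orthogonal to $w$ because $\dot K=v^TP$. In particular, $w^Tf=v^TF$ and $w^T\nu=v^Tn$.

The main step also allows time-varying controllers, and it places no restriction on how often $\sigma$ changes sign.

**Proposition 2.** *Suppose that $M=D$ everywhere. Two solutions that are at the same point of $\mathcal Z$ at a time when $F\ne0$ agree for a positive time afterwards.*

*Proof.* Let this time be $0$, and work on a short interval throughout. Here $N=I$. Along a solution, define
$$e=\frac{f(q,0,t)}{|f(q,0,t)|},\qquad r=|w|,\qquad d=\begin{cases}w/r,&r>0,\\ e,&r=0.\end{cases}$$
The function $e$ is Lipschitz in time, and on $\mathcal Z$ the number $\nu^Te$ has the sign of $\sigma$. Where $r>0$,
$$\dot r=\min\Big\{d^Tf,\ d^T\nu+\frac{\alpha(h_D)}r\Big\},\qquad r\dot d=f^\perp:=f-(d^Tf)d. \tag{8}$$

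*Step 1: the velocity aligns with the force.* Consider a maximal interval on which $r>0$, with left endpoint $t_0$. Since $\mu\ge0$ and $w(t_0)=0$, variation of constants gives
$$w(t)=\int_{t_0}^t\exp\Big(-\int_s^t\mu\Big)f(s)\,ds.$$
The weights are positive and $f$ is Lipschitz along the solution. Therefore
$$\psi:=|d-e|\le L(t-t_0). \tag{9}$$

If $\sigma\le0$ initially, (9) gives $d^T(\nu-f)<0$. Then (4) and (8) imply
$$h_D\equiv0,\qquad \dot r=d^T\nu\quad\text{where }r>0. \tag{10}$$
If $\sigma<0$ initially, this forces $r\equiv0$ and the proof is complete. Assume from now on that $\sigma\ge0$ initially. Then (8) and (9) give $\dot r\ge-Lt$.

Differentiate $\psi^2/2=1-d^Te$, using (8) and $f=|f(q,0,t)|e+O(r)$. Since $\psi$ is small, we obtain
$$\dot\psi\le-c\psi/r+L\quad\text{where }\psi>0.$$
For a sufficiently large $L_1$ and small $t$, the function $\psi-L_1r$ therefore decreases whenever it is positive. By (9), it tends to zero at $t_0$. Thus
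$$|d-e|\le L_1r,\qquad |f^\perp|\le Lr. \tag{11}$$
In particular, $d$ is continuous, including at the zeros of $r$.

*Step 2: speeds and positions control directions.* Take two solutions, indexed by $1$ and $2$, and set
$$\Delta(t)=\sup_{[0,t]}\big(|r_1-r_2|+|q_1-q_2|\big),\qquad \chi=|d_1-d_2|.$$
At a time when either speed is zero, (11) gives $\chi\le L\Delta$. At any other time, label the solutions so that $0<r_1\le r_2$. Then
$$r_1(\dot d_1-\dot d_2)=f_1^\perp-f_2^\perp+\frac{f_2^\perp}{r_2}(r_2-r_1).$$
The last term is $O(\Delta)$ by (11). Also $|f_1-f_2|\le L(\Delta+r_1\chi)$, and hence
$$(d_1-d_2)^T(f_1^\perp-f_2^\perp)\le-\tfrac12\chi^2(d_1+d_2)^Tf_1+L\chi(\Delta+r_1\chi).$$
Since $(d_1+d_2)^Tf_1\ge c$ and $r_1$ is small, it follows that $r_1\dot\chi\le-c\chi+L\Delta$ where $\chi>0$. The function $\chi$ is continuous and starts at zero, while $\Delta$ is nondecreasing. Therefore $\chi\le L\Delta$ at all times.

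Consequently $|w_1-w_2|\le L\Delta$. Equation (4) also holds almost everywhere in $\mathcal Z$, and its right-hand side is locally Lipschitz in the state. Thus
$$|q_1-q_2|+|h_{D,1}-h_{D,2}|\le Lt\Delta. \tag{12}$$

*Step 3: comparison of speeds.* Suppose first that $\sigma=0$ initially. By (10), $r=0$ only in $\mathcal Z$. At almost all such times, (6) gives $\dot r=0\ge d^T\nu$. Hence, where $r_2>r_1$,
$$\dot r_2-\dot r_1\le d_2^T\nu_2-d_1^T\nu_1\le L\Delta.$$

Suppose instead that $\sigma>0$ initially. The time spent in $\mathcal Z$ has measure zero by (6). So does the time spent with $w=0$ outside $\mathcal Z$, because there $\dot w=f\ne0$. Now (8) gives $r_i\ge ct$. Where $r_2>r_1$, (12) yields
$$\frac{\alpha(h_{D,2})}{r_2}-\frac{\alpha(h_{D,1})}{r_1}\le\frac{\alpha(h_{D,2})-\alpha(h_{D,1})}{r_2}\le L\Delta.$$
By (8), again $\dot r_2-\dot r_1\le L\Delta$.

In both cases $|r_1-r_2|\le Lt\Delta$. Together with (12), this gives $\Delta(t)\le Lt\Delta(t)$. Thus $\Delta=0$ for small $t$. ∎

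*Proof of Theorem 1.* (3)⇒(1). We may take $M=D$. It suffices to prove local forward uniqueness. Outside $\mathcal Z$, it follows from Lipschitz continuity. At points of $\mathcal Z$ with $F\ne0$, it is Proposition 2. If $F(q_0,0)=0$, time invariance and $\mu\ge0$ give
$$\tfrac{d}{dt}|w|\le|f|\le L(|q-q_0|+|w|).$$
By Grönwall's inequality, the robot then stays at rest.

(1)⇒(2). By Lemma 2, every subsequence has a further subsequence converging to the unique solution, on an interval that depends only on the limit state.

(2)⇒(3). Suppose that $M(q_0)$ is not a multiple of $D(q_0)$. Then some $n\ne0$ is not an eigenvector of $MD^{-1}$, so $D^{-1}n$ and $M^{-1}n$ are not parallel. Choose $h=n^T(q-q_0)/\alpha_e$ and a constant $u_{\rm des}$ as in Corollary 1. This gives two classical solutions with different initial accelerations.

Shift each solution by time $1/j$. The shifted solutions avoid $\mathcal Z$, so each can be approximated within $1/j$, on a fixed interval, by a solution with $h_D>0$. Alternating between the two families gives initial states that converge to $(q_0,0)$. Their solutions converge on no interval $[0,t_1]$ with $t_1>0$. ∎

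**Remark 1.** Two finer questions are not settled here. One is uniqueness when a time-varying force vanishes exactly at a contact. The other is to characterize the weights that give uniqueness for one prescribed wall, for which Corollary 1 provides a necessary condition.

## V. Deadlock for Every Cost

Gauss's weight removes the indeterminacy. We now show that no weight removes the friction, and that the friction captures ordinary solutions from the interior of $\mathcal S_D$.

**Theorem 2.** *Let $u_{\rm des}$ be time-invariant, and let $(q_*,0)\in\mathcal Z$. Suppose that at this point either*

1. *$F=-p\nabla h$ for some $p>0$, or*
2. *$M$ is a multiple of $D$ and $\sigma<0$.*

*There are $\delta,L>0$, independent of $\alpha_e$ and $\alpha$, with the following property. Every maximal solution starting within $\delta$ of $(q_*,0)$ exists for all $t\ge0$, converges to a point of $\mathcal Z$, and satisfies*
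$$\int_0^\infty|v|\,dt\le L\big(h(q(0))+|v(0)|^2\big). \tag{13}$$

*Proof.* Use (7), and put $f_*=f(q_*,0)$ and $e=f_*/|f_*|$. For $\Lambda>0$ and $b\in(0,1)$, define
$$V=h+\Lambda\big(|w|^2-b|w|\,e^Tw\big).$$
On $\mathcal S_D$, this is comparable to $h+|w|^2$.

For $w\ne0$, write $d=w/|w|$ and $x=e^Td$. Then $\dot V=|w|X-\Lambda\mu|w|^2Y$, where
$$X=d^TA\nabla h+\Lambda\big((2-bx)d-be\big)^Tf,\qquad Y=\big((2-bx)d-be\big)^TNd.$$
We choose $\Lambda$ and $b$ so that $X<0<Y$ at $(q_*,0)$ for all unit vectors $d$.

In the first case, $A\nabla h=-f_*/p$. With $\Lambda=1/(2p)$,
$$X=-\Lambda b|f_*|(1+x^2)<0.$$
Also $Y>0$ for small $b$, since $N\succ0$.

In the second case, $e^TA\nabla h<0$. At $b=1$,
$$X=d^TA\nabla h-\Lambda|f_*|(1-x)^2,$$
which is negative on the unit sphere for large $\Lambda$. This remains true for $b$ slightly below $1$. Since $N$ is scalar, $Y$ is then a positive multiple of $1-bx>0$.

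By compactness of the sphere, $\dot V\le-c|w|$ near $(q_*,0)$. This inequality also holds almost everywhere on $\{w=0\}$. Neither $c$ nor the neighborhood depends on $\alpha_e$ or $\alpha$. Integration bounds the path length and $|w|^2$ by $LV(0)$. For small $\delta$, the solution therefore stays in the neighborhood and satisfies (13).

It follows that $q$ has a limit $q_\infty$. The velocity is integrable and has bounded derivative, so it tends to zero. If $h(q_\infty)>0$, then eventually $\mu=0$ and $\dot w\to f(q_\infty,0)\ne0$, which is impossible. ∎

**Corollary 2.** *Let $u_{\rm des}$ be time-invariant, and let $O$ be a compact component of $\{h\le0\}$ on which $F(\cdot,0)$ does not vanish. Suppose that $F(\cdot,0)$ is a gradient, or that $O$ has nonzero Euler characteristic, as it does when convex. Then, for every $W$, $\alpha_e$ and $\alpha$, the solutions from a nonempty open set of states with $h_D>0$ converge to rest on $\partial O$.*

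*Proof.* It suffices to find a point of $\partial O$ with $F=-p\nabla h$ and $p>0$. If $F(\cdot,0)=-\nabla U$, take a maximizer of $U$ on $O$.

For the other case, suppose that there is no such point. Then $(1-s)F+s\nabla h$ does not vanish on $\partial O$ for $s\in[0,1]$. We can therefore deform $F$, in a collar of $\partial O$, into a nonvanishing field on $O$ that points outward on the boundary. The Poincaré–Hopf theorem then makes the Euler characteristic of $O$ zero. ∎

In particular, the filtered form of proportional-derivative control with gravity compensation cannot converge to its goal from almost every safe state if there is a compact obstacle not containing the goal. This is true however small or round the obstacle is.

## VI. Velocity-Controlled Systems

In [1, Thm. 3], the robot runs a velocity loop $u=-K_{\rm vel}(v-v_d)$. The filter selects the command $v_d$ closest to a desired velocity, subject to the energy-based constraint. We consider a locally Lipschitz, time-invariant desired velocity $g(q)$ and equal gains, $BK_{\rm vel}=\kappa I$. The closed loop is then (3) with
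$$F=\kappa(g-v)-G,\qquad M=I. \tag{14}$$

As $\kappa\to\infty$, one might expect to recover the kinematic filter of [1, Lemma 2], which deflects the velocity along the wall. The limit is different.

**Theorem 3.** *Consider (14), with fixed $\alpha_e$, $\alpha$ and an initial state satisfying $h_D>0$ and $g\ne0$. Let $\xi:[0,s_1]\to\mathbb R^k$ solve $\xi'=g(\xi)$ with $\xi(0)=q(0)$, and suppose that $h(\xi(s))>0$ for $s<s_1$.*

1. *Suppose that $h(\xi(s_1))>0$. For large $\kappa$, there are uniformly bounded times $t_\kappa$ and increasing bijections $s_\kappa:[0,t_\kappa]\to[0,s_1]$ such that*
$$\sup_{t\le t_\kappa}|q(t)-\xi(s_\kappa(t))|=O(\kappa^{-1/2}).$$
2. *Suppose that $h=0$ and $\nabla h^Tg<0$ at $\xi(s_1)$. For large $\kappa$, the robot converges to rest on the wall. As $\kappa\to\infty$, its limiting position tends to $\xi(s_1)$, and its whole path tends to $\xi([0,s_1])$ in Hausdorff distance.*

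*Proof.* Constants are independent of $\kappa$.

*Part 1.* Put
$$\theta=\frac{\kappa}{\kappa+\mu}\in(0,1],\qquad s_\kappa(t)=\int_0^t\theta.$$
Choose a compact neighborhood of the arc on which $h$ and $|g|$ are bounded below by positive constants. Let $T$ be any time up to which $q$ stays in this neighborhood and $s_\kappa\le s_1$. The velocity is bounded there, since $h_D\ge0$.

By (5), $|P-n|^2\le(F-n)^T(P-n)$. Inserting (14) gives
$$\kappa(v-g)^T(P-n)\le-\tfrac12|P|^2+L.$$
The bounded function $E=\frac12(v-g)^TD(v-g)$ satisfies $\dot E\le(v-g)^T(P-n)+L$. Also $v-\theta g=-(P+G)/(\kappa+\mu)$. Integration and the Cauchy–Schwarz inequality yield
$$\int_0^T|P|^2\le L\kappa(1+T),\qquad \int_0^T|v-\theta g|\le\frac{L(1+T)}{\sqrt\kappa}. \tag{15}$$

We next bound $T$. Consider a time with $K<\delta^2$, where $\delta$ is small. If $\mu>0$, then $\dot K=n^Tv+\alpha(h_D)\ge c$. If $\mu=0$, then $|P|=|F|\ge c\kappa$ and $\dot K\ge-L\delta|P|$. In both cases, once $\delta\kappa$ is large,
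$$\dot K\ge c-L\delta|P|^2/\kappa,$$
with $c$ and $L$ independent of $\delta$. Integrating the derivative of $\min\{K,\delta^2\}$ and using (15) gives
$$c\,\big|\{t\le T:K<\delta^2\}\big|\le\delta^2+L\delta(1+T).$$
Fix $\delta$ so that this set has measure at most $(1+T)/2$. Then
$$c\delta(T-1)\le\int_0^T|v|\le Ls_1+L(1+T)\kappa^{-1/2}.$$
Hence $T$ is uniformly bounded for large $\kappa$.

By (15) and Grönwall's inequality, $|q-\xi(s_\kappa)|\le L\kappa^{-1/2}$. The robot therefore stays in the neighborhood until $s_\kappa$ reaches $s_1$, which happens in bounded time.

*Part 2.* Let $q_*=\xi(s_1)$ and $g_*=g(q_*)$. Consider a stay in the ball of radius $\rho$ about $q_*$, starting at time $t_0$, and put $h_0=h(q(t_0))$. We claim that the length traveled during the stay is at most $Lh_0$, provided that $\varepsilon=\sqrt\rho+1/\kappa$ is small.

In the ball, $|v|^2\le Lh\le L\rho$. Thus both $F/\kappa$ and $(F-n)/\kappa$ equal $g_*+O(\varepsilon)$. Let $m=v^T(F-n)/\kappa$. Where $m\le0$, the filter is inactive and
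$$\dot m=\kappa\big(g_*^TD^{-1}g_*+O(\varepsilon)\big)\ge c\kappa.$$
So $m$ becomes nonnegative within time $L|v(t_0)|/\kappa$, and it remains so. Since $|\dot v|\le L\kappa$, this first phase covers length at most $L|v(t_0)|^2/\kappa\le Lh_0$.

Take any finite interval of the stay that starts when the first phase ends, and let $\ell$ be the length traveled in it. There $\dot h_D\le0$ by (4). Since $\dot K=n^Tv-\dot h_D$,
$$\int|\dot K|\le L(h_0+\ell). \tag{16}$$

For $v\ne0$, let $\hat v=v/|v|$ and $g_\perp=g_*-(g_*^T\hat v)\hat v$. Because $P-F$ is parallel to $v$,
$$g_*^TP=g_\perp^TF+(g_*^T\hat v)\,\dot K/|v|.$$
We also have $\frac{d}{dt}(Dv)=P+O(|v|^2)$. Hence the function $\Xi=\sqrt{2K}\,g_*^TDv$ satisfies
$$\dot\Xi\ge\kappa|v|\big(c|g_\perp|^2-L\varepsilon\big)-L|\dot K|,\qquad |\Xi|\le LK\le L(h_0+\ell).$$
Integrating, using (16) and dividing by $\kappa$, we obtain
$$\int|v|\,|g_\perp|^2\le Lh_0+L\varepsilon\ell. \tag{17}$$

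For small $\varepsilon$, the inequality $m\ge0$ implies $g_*^T\hat v\ge-|g_*|/2$. Among such unit vectors, $g_\perp$ vanishes only at $\hat v=g_*/|g_*|$, where $\nabla h^T\hat v<0$. By compactness, for small $\rho$,
$$\nabla h^T\hat v\le-c+L|g_\perp|^2.$$
Multiply by $|v|$ and integrate. Since $h\ge0$, (17) gives
$$0\le Lh_0-c\ell+L\varepsilon\ell.$$
Thus $\ell\le Lh_0$ for small $\varepsilon$, which proves the claim.

Now apply Part 1 on $[0,s_1-\eta]$, with $\eta>0$ small compared with $\rho$. For large $\kappa$, the robot follows that arc and arrives within $L\eta$ of $q_*$. By the claim, it never leaves the ball and has remaining path length at most $L\eta$. It converges to rest on the wall by the last paragraph of the proof of Theorem 2. Since $\eta$ can be arbitrarily small, both limits follow. ∎

**Remark 2.** Part 1 also gives a remedy. Pass the desired velocity through the kinematic filter of [1, Lemma 2] first, and use the output as $g$. Then $\nabla h^Tg\ge-\alpha(h)$, so every finite arc starting in $h>0$ stays there. The combined controller is dynamically safe for every $\kappa$. It follows each such nonconstant arc of the kinematic filter with error $O(\kappa^{-1/2})$.

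**Example 2 (Manipulator and Spherical Obstacle).** As in [1, Ex. 1], let an end-effector with position $y(q)$ avoid a ball. Take a fixed target $x_d$ and the command $g=-J_y^\dagger(y-x_d)$. Along $\xi$, the end-effector moves on the straight segment toward $x_d$. Suppose that this segment passes through the interior of the ball, and that $\xi$ reaches the ball with $J_y$ of full row rank along the way. The first intersection is then transversal. By Theorem 3, for all sufficiently large $\kappa$, the energy-based filter alone brings the arm to rest near that intersection. The target is never reached, even if an arbitrarily small detour would have cleared the ball.

## References

[1] A. Singletary, S. Kolathaya, and A. D. Ames, "Safety-critical kinematic control of robotic systems," arXiv:2009.09100, 2020.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

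[3] F. Califano, "Passivity-preserving safety-critical control using control barrier functions," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[4] W. Shaw Cortez, C. K. Verginis, and D. V. Dimarogonas, "Safe, passive control for mechanical systems with application to physical human-robot interactions," arXiv:2011.01810, 2020.

[5] M. Alyaseen, N. Atanasov, and J. Cortés, "Continuity and boundedness of minimum-norm CBF-safe controllers," arXiv:2306.07398, 2023.

[6] L. Brunke, S. Zhou, M. Che, and A. P. Schoellig, "Practical considerations for discrete-time implementations of continuous-time control barrier function-based safety filters," arXiv:2404.12329, 2024.

[7] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Syst. Lett.*, vol. 5, no. 2, 2021.

[8] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289, 2025.

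[9] D. E. Stewart, "Rigid-body dynamics with friction and impact," *SIAM Review*, vol. 42, no. 1, 2000.

[10] P. Ballard, "The dynamics of discrete mechanical systems with perfect unilateral constraints," *Arch. Ration. Mech. Anal.*, vol. 154, 2000.

[11] J. J. Moreau, "Quadratic programming in mechanics: Dynamics of one-sided constraints," *SIAM J. Control*, vol. 4, no. 1, 1966.
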